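# Resolution of confirmation measures monotonic in several perspectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greco, Słowiński and Szczęch distinguished six perspectives of confirmation and associated with each a monotonicity property of rule interestingness measures. We ask how many different values a measure can take on the contingency tables with $n$ objects if it is monotonic in several perspectives at once. We treat all 63 non-empty sets of perspectives and find four regimes. If the set contains the Bayesian or the likelihoodist perspective together with its converse, the maximum is three for every $n\ge2$. Otherwise it has order $n^3$ for one or two perspectives, and it is asymptotic to $n^2/16$ for three perspectives of which exactly one is strong. For the remaining sets it lies between $\varphi(n)/2$ and $n^{1+o(1)}\gamma(n)$, where $\gamma(n)$ is the least bound such that the units up to it generate the multiplicative group modulo $n$. For prime $n$, this upper bound is attained up to a factor $n^{o(1)}$. The last regime is always $O(n^{1.152})$, and it is $n^{1+o(1)}$ given the recently announced zero-free half-plane for Dirichlet $L$-functions.

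**Keywords:** Rule interestingness measures, Bayesian confirmation, Monotonicity, Finite universe, Character nonresidues

## 1. Introduction

A confirmation measure tells how strongly the premise of a rule supports its conclusion. In data mining it serves to put rules in order, so it must take many different values to be of use. For example, an analyst who has induced a thousand rules for detecting spam learns little if all of them receive the same score.

Greco, Słowiński and Szczęch [7] described six ways of saying that a premise confirms a conclusion. They called them perspectives, and each comes with a monotonicity requirement. They showed that no measure is strictly monotonic in two perspectives. They also observed that the sign of the association, which has three values, is weakly monotonic in all six. This leaves a question about the cases in between. *If a measure respects a given set of perspectives, how many values can it take on a universe of $n$ objects?* We call the maximum the resolution of that set.

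The closest earlier results are uniqueness theorems. Under assumptions that combine a Bayesian and a likelihoodist point of view, Milne [9] singled out the probability ratio, Good [5] the likelihood ratio, and Edwards [4] the odds ratio; see also [2]. These theorems let probabilities range over infinitely many values. In one dataset, all probabilities are ratios of counts not exceeding $n$, and Halpern [8] showed, for Cox's theorem, that arguments of this type can fail on a finite domain. The set of all tables with a fixed total has been used to visualize confirmation measures [14]. An impossibility theorem on such tables, for other axioms, is proved in [6]. To our knowledge, resolution has not been studied.

The finite setting turns out to have a structure of its own. A measure given by one formula for all $n$ and monotonic in three perspectives has at most five values. On a fixed universe, three perspectives may allow three values, about $n^2/16$ values, or an intermediate number that depends on the arithmetic of $n$. In the last case, and for prime $n$, the bound $n^{1+o(1)}$ is equivalent to a strong form of Vinogradov's conjecture on the least nonresidue.

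Section 2 defines resolution. Section 3 deals with one or two perspectives, and Section 4 with three or four. Section 5 collects the results for all sets, and Section 6 concludes. The proofs are in the Appendix.

## 2. Preliminaries about tables, perspectives and resolution

A rule $E\to H$ on a universe of $n\ge2$ objects is described by a table $T=(a,b,c,d)$ of non-negative integers with sum $n$ (Table 1).

Table 1. Contingency table and its margins

| | $H$ | $\neg H$ | $\Sigma$ |
|---|---|---|---|
| $E$ | $a$ | $c$ | $e$ |
| $\neg E$ | $b$ | $d$ | $\bar e$ |
| $\Sigma$ | $h$ | $\bar h$ | $n$ |

Its determinant is
$$\Delta=ad-bc=an-eh=\bar eh-bn=e\bar h-cn=dn-\bar e\bar h. \tag{1}$$
The table is *confirming* if $\Delta>0$ and *disconfirming* if $\Delta<0$. In both cases all margins are positive. We write
$$x=\Pr(H|E),\quad y=\Pr(H),\quad z=\Pr(H|\neg E),$$
$$u=\Pr(E|H),\quad v=\Pr(E),\quad w=\Pr(E|\neg H).$$
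Then
$$x-y=\frac{\Delta}{ne},\qquad y-z=\frac{\Delta}{n\bar e},\qquad u-v=\frac{\Delta}{nh},\qquad v-w=\frac{\Delta}{n\bar h}. \tag{2}$$
Each perspective compares two of these probabilities, and thus assigns an interval $[\Pr_R,\Pr_L]$ to a confirming table (Table 2).

Table 2. The six perspectives

| Bayesian family | Interval | Likelihoodist family | Interval |
|---|---|---|---|
| Bayesian (B) | $[y,x]$ | likelihoodist (L) | $[v,u]$ |
| strong Bayesian (SB) | $[z,x]$ | strong likelihoodist (SL) | $[w,u]$ |
| converse Bayesian (CB) | $[z,y]$ | converse likelihoodist (CL) | $[w,v]$ |

We call SB and SL *strong*, and we call {B, CB} and {L, CL} the *opposite pairs*.

A confirmation measure on the universe is a real function $\mu$ of the table that has the sign of $\Delta$. Following [7], it is *monotonic in a perspective* if $\mu=f(\Pr_L,\Pr_R)$ wherever these probabilities are defined. Here $f:[0,1]^2\to\mathbb R$ is non-decreasing in its first argument, non-increasing in its second, and zero on the diagonal. Since the universe is fixed, $f$ may depend on $n$.

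**Definition 1.** The *resolution* $G_S(n)$ of a set $S$ of perspectives is the largest number of distinct values of a confirmation measure on $n$ objects that is monotonic in every member of $S$.

**Definition 2.** For confirming tables, $T$ *dominates* $T'$ in a perspective $P$, written $T\succeq_P T'$, if its interval contains that of $T'$. We write $T\succeq T'$ if a chain of dominances in members of $S$ leads from $T$ to $T'$. Two tables are *equivalent* if $T\succeq T'\succeq T$. The number of equivalence classes is $G_S^+(n)$.

**Lemma 1.** Let $S^*$ be obtained from $S$ by interchanging L and CL. Then
$$G_S(n)=1+G^+_S(n)+G^+_{S^*}(n).$$
The resolution is unchanged by interchanging L with CL, B with CB, or the two families. It does not increase when $S$ is enlarged. ♦

We also need an arithmetic quantity. A *unit* is an integer coprime to $n$, or its residue modulo $n$, and $\varphi(n)$ is the number of unit residues. Let $\gamma(n)$ be the least positive integer such that the positive units not exceeding it generate the group of units (see [1]). For $n\ge3$, it is the maximum, over non-principal characters $\chi$ modulo $n$, of the least $m\ge1$ with $\chi(m)\notin\{0,1\}$. Norton's extension of Burgess's bound ([11, Theorem 1.30]; see also [13]) gives
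$$\gamma(n)=O(n^{0.1517}). \tag{3}$$

## 3. Resolution in one or two perspectives

### 3.1. Opposite perspectives

Consider three scenarios on 100 objects (Table 3).

Table 3. Three scenarios with $\Pr(H)=1/2$

| Scenario | $(a,b,c,d)$ | $\Pr(H\mid E)$ | $\Pr(H\mid\neg E)$ |
|---|---|---|---|
| 1 | $(26,24,25,25)$ | $26/51$ | $24/49$ |
| 2 | $(2,48,0,50)$ | $1$ | $24/49$ |
| 3 | $(50,0,0,50)$ | $1$ | $0$ |

Scenarios 1 and 2 look the same in the converse Bayesian perspective. Scenarios 2 and 3 look the same in the Bayesian one. A measure monotonic in both must therefore give an almost irrelevant premise the score of a perfect one. This happens to every confirming table, in every universe.

**Theorem 1.** If $S$ contains an opposite pair, then $G_S(n)=3$ for all $n\ge2$. ♦

### 3.2. Other pairs of perspectives

No other pair affects the order of magnitude. There are $\binom{n+3}{3}$ tables, and a positive proportion of them can receive distinct values.

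**Theorem 2.** If $S$ has one or two members and is not an opposite pair, then $G_S(n)=\Theta(n^3)$. ♦

## 4. Resolution in three or four perspectives

By Lemma 1, a set with at least three members and no opposite pair can be reduced to {B, SB, L}, {B, SB, SL} or {B, SB, L, SL}.

### 4.1. High and low tables

In this subsection, $S$ contains B, SB and at least one of L, SL, CL. We use the reference tables
$$R_k=(k,0,n-1-k,1),\qquad 1\le k\le n-1.$$
A confirming table is *high* if $T\succeq R_k$ for some $k\ge18$, and *low* otherwise. One family of tables plays a special role:
$$V=\{(a,b,c,d):\ c=1,\ e\ge n/2,\ b<d\}.$$
Its members are rules with exactly one counterexample and a premise covering at least half of the universe.

**Lemma 2.** For all sufficiently large $n$, the confirming tables with $c=0$ are equivalent to each other. Moreover:

1. for $S=\{\mathrm{B,SB,L}\}$, all high tables are equivalent;
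2. for $S=\{\mathrm{B,SB,SL}\}$, all high tables with $c\ge1$ are equivalent;
3. for $S=\{\mathrm{B,SB,CL}\}$, all high tables with $c\ge1$ outside $V$ are equivalent, and each member of $V$ is a class by itself. ♦

It remains to count the low tables. A table with $\Delta\ge n$ and $h\ge18$ is high, which gives the bound $O(n^2)$. The next theorem improves this bound and is the main step of the paper.

**Theorem 3.** The number of low tables is at most $n^{1+o(1)}\gamma(n)$. ♦

Arithmetic enters for the following reason. When $\Delta$ is small, the intervals in Table 2 are shorter than $1/n$, so a dominance step has to preserve a margin. Since $eh\equiv-\Delta \pmod n$, the other margin is multiplied modulo $n$ by a ratio of two small integers. Which tables can be reached thus depends on the subgroup that small integers generate.

### 4.2. One strong perspective

**Theorem 4.** If $S$ has three members, contains no opposite pair, and contains exactly one strong perspective, then
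$$G_S(n)=\frac{n^2}{16}+O\big(n^{1+o(1)}\gamma(n)\big)=\frac{n^2}{16}+O(n^{1.152}).\quad ♦$$

The main term comes entirely from $V$, or from its image under a symmetry of the table.

### 4.3. Both strong perspectives

**Theorem 5.** Let $S$ have at least three members, contain SB and SL, and contain no opposite pair. Then, for $n\ge3$,
$$\varphi(n)/2\ \le\ G_S(n)\ \le\ n^{1+o(1)}\gamma(n).$$
As $n\to\infty$ through primes,
$$G_S(n)=n^{1+o(1)}\gamma(n).\quad ♦$$

For these sets, (3) gives $G_S(n)=O(n^{1.152})$. Along primes $p$, the estimate $G_S(p)=p^{1+o(1)}$ holds if and only if $\gamma(p)=p^{o(1)}$. The latter statement includes Vinogradov's conjecture that the least quadratic nonresidue is $p^{o(1)}$.

If no Dirichlet $L$-function vanishes in $\operatorname{Re}s>1-\delta$, for a fixed $0<\delta\le1/2$, then $\gamma(n)=O((\log n)^{1/\delta})$ [10, Chapter 13]. The recent preprint [12] asserts this zero-free half-plane with $\delta=1/8$. Given that result, Theorem 5 becomes $G_S(n)=n^{1+o(1)}$ for all $n$, and the error in Theorem 4 becomes $O(n^{1+o(1)})$. None of our numbered statements depends on [12].

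### 4.4. Consequences for measures used in practice

**Corollary 1.** Let a measure be monotonic in at least three perspectives.

1. On a universe of $n$ objects, it takes one of three values on all but $O(n^2)$ tables.
2. If it is defined for all $n$, by functions $f$ that do not depend on $n$, then it takes at most five values. ♦

## 5. Resolution of all sets of perspectives

Table 4 gathers the results. Its four rows partition the 63 non-empty sets.

Table 4. Resolution on a universe of $n$ objects

| Set of perspectives | Number of sets | Resolution |
|---|---|---|
| no opposite pair; one or two members | 19 | $\Theta(n^3)$ |
| no opposite pair; three members, exactly one strong | 8 | $(1/16+o(1))\,n^2$ |
| no opposite pair; three or four members, two strong | 8 | from $\varphi(n)/2$ to $n^{1+o(1)}\gamma(n)$; equal to $n^{1+o(1)}\gamma(n)$ for prime $n$ |
| contains an opposite pair | 28 | $3$ |

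## 6. Conclusions

A measure can respect two non-opposite perspectives and still separate a positive proportion of all tables. A third perspective forces almost all tables onto three values, even if the measure is designed for one size of dataset. The distinctions that survive concern rules with a nearly empty cell, and rules so close to independence that their comparisons are decided by congruences.

Two problems are left for further research. We have not determined the constants in Theorem 2. We have also not removed the factor $n^{o(1)}$ from Theorem 5, or proved a lower bound involving $\gamma(n)$ for composite $n$.

## Appendix

Primed letters refer to a table $T'$. We put $D_h=(h,0,0,n-h)$ for $1\le h\le n-1$.

### A.1. Proof of Lemma 1

A measure monotonic in $S$ preserves $\succeq$, so it has at most $G_S^+(n)$ positive values.

Exchanging the two columns maps disconfirming tables onto confirming ones. It replaces $x,y,z$ by $1-x,1-y,1-z$, interchanges $u$ and $w$, and fixes $v$. Hence there are at most $G^+_{S^*}(n)$ negative values. The value zero is always taken.

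Conversely, assign distinct positive values to the classes, in an order extending $\succeq$. Assign negative values in the same way after exchanging columns. For a perspective in $S$ and $p>q$, let $f(p,q)$ be the largest value of a confirming table whose interval lies in $[q,p]$, or zero if there is none. Define $f$ symmetrically for $p<q$, and put $f(p,p)=0$. This function is monotonic as required and represents the measure.

Finally, exchanging columns and changing the sign of a measure interchanges L with CL. Transposing tables interchanges the two families. A composition of these operations interchanges B with CB. None of them changes the number of values. Monotonicity in $S$ is immediate from Definition 1. ∎

### A.2. Proof of Theorem 1

By Lemma 1, it suffices to show that all confirming tables are equivalent for $S=\{\mathrm{B,CB}\}$.

If $h\le h'$, then $D_h\succeq_{\rm B}D_{h'}\succeq_{\rm CB}D_h$. So all the $D_h$ are equivalent.

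Take any class, and choose in it a table $T$ with largest determinant.

- If $b\ge a$, then $d>c$. The table $(2a,b-a,2c,d-c)$ has the same B-interval and determinant $2\Delta$.
- If $c\ge d$, then $a>b$. The table $(a-b,2b,c-d,2d)$ has the same CB-interval and determinant $2\Delta$.

Both cases contradict the choice of $T$. Hence $2b\le h-1$ and $2d>\bar h$, so $b/d\le(h-1)/\bar h$. Therefore
$$T\succeq_{\rm CB}(1,h-1,0,\bar h)\succeq_{\rm B}D_h\succeq_{\rm B}T.\quad ∎$$

### A.3. Proof of Theorem 2

By Lemma 1, it suffices to treat {B, L}, {B, SL}, {SB, SL} and {B, SB}. Consider the tables with
$$0.55n<a\le0.6n,\qquad 1\le b,c\le0.1n,\qquad \gcd(a,b)=\gcd(a,c)=1.$$
They are confirming and have positive entries. Each coprimality condition holds with density $6/\pi^2>1/2$, so there are $\Theta(n^3)$ such tables. We show that each is a class by itself.

Let $T$ be one of them. The fraction $x=a/e$ is reduced and $e>n/2$, so $x'=x$ forces $(a',c')=(a,c)$. Likewise, $u'=u$ forces $(a',b')=(a,b)$. Hence no other table has the same interval as $T$ in B, SB, L or SL.

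For the first three pairs use, respectively, the classical ratios
$$\frac xy=\frac uv,\qquad \frac{x(1-y)}{y(1-x)}=\frac uw,\qquad \frac{x(1-z)}{z(1-x)}=\frac{u(1-w)}{w(1-u)},$$
with values in $(1,\infty]$. Each ratio is preserved or decreased by a dominance step in either perspective of its pair. It is strictly decreased by any step from $T$ to another table. So no chain leaves $T$ and returns.

For {B, SB}, the value $x$ never increases along a chain. On a closed chain through $T$ it is constant, so $a$ and $c$ are constant. Then $b$ never decreases along the chain, so it is constant too. ∎

### A.4. Proof of Lemma 2

The table $R_k$ has $x=k/(n-1)$, $y=k/n$, $z=0$ and $\Delta=k$. With (2), this gives, for confirming $T$,
$$\Delta\ge h\ \Rightarrow\ T\succeq_{\rm B}R_h,\qquad\qquad x\le\frac{k}{n-1}\ \Rightarrow\ R_k\succeq_{\rm SB}T. \tag{4}$$

A confirming table with $c=0$ has the same B-interval as $D_h$. Every $D_h$ has SB-interval $[0,1]$. So these tables are equivalent.

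*Part 1.* All the $R_k$ have the same L-interval, and $R_{n-1}$ dominates every confirming table in SB.

*Part 2.* Write $n=\alpha+2m$ with $\alpha\in\{8,9\}$, and let $T_1=(\alpha,0,m,m)$. Its value of $x$ is at most $18/n$, so $R_k\succeq_{\rm SB}T_1$ for $k\ge18$. Both $T_1$ and $R_{n-2}$ have SL-interval $[1/2,1]$. By (4), $R_{n-2}$ dominates every confirming table with $c\ge1$.

*Part 3.* Put $r=\lceil n/8\rceil$ and $q=\lfloor n/4\rfloor$, and let
$$T_2=(\alpha+m-r,\ m-r,\ r,\ r),\quad T_3=(n-3q,\ 0,\ q,\ 2q),\quad T_4=(n-2q-1,\ 2q-2,\ 1,\ 2).$$
For $k\ge18$ and large $n$,
$$R_k\succeq_{\rm SB}T_1\succeq_{\rm CL}T_2\succeq_{\rm B}R_{n-2r}\succeq_{\rm SB}T_3\succeq_{\rm CL}T_4\succeq_{\rm B}R_{n-3}.$$
Indeed, the two CL-steps preserve the interval. The determinant of $T_2$ is $\alpha r\ge n$. The values of $x$ for $R_{n-2r}$ and $T_3$ tend to $3/4$ and $1/2$, respectively. Finally, $T_4$ has $h=n-3$ and $x\ge1-2/n$.

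By (4), $R_{n-3}$ dominates every confirming table with $c/e\ge2/(n-1)$. This covers $c\ge2$, and also $c=1$ with $e<n/2$. A confirming table with $c=1$ and $b\ge d$ has the same CL-interval as $(a-1,b-d,2,2d)$. Thus every high table with $c\ge1$ outside $V$ is equivalent to $R_{n-3}$.

Now let $T\in V$, which is confirming, and let $T'$ with $c'\ge1$ dominate it.

- In B or SB, we have $c'/e'\le1/e\le2/n$. Hence $c'=1$ and $e'\ge e$. In B, moreover, $h'\le h$, so $d'\ge d$ and $b'\le b$. In SB, we have $b'/d'\le b/d<1$, and $b'\le b$ if $e'=e$.
- In CL, we have $e'\ge e$ and $c'd\le d'\le b+d<2d$. Hence $c'=1$, $d'\ge d$ and $b'\le b$.

In each case $T'\in V$, and $(e',-b')$ exceeds $(e,-b)$ lexicographically unless $T'=T$. A table with $c=0$ is dominated in B, SB or CL only by tables with $c=0$. So no closed chain passes through $T$ and another table. ∎

### A.5. Proof of Theorem 3

Fix an even integer $j\ge10$, and let $n$ be large. Constants may depend on $j$. Put
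$$K=\tfrac12n^{1/j},\qquad \rho=(\log n)^{-2j-2}.$$
Let $\mathcal P$ be the set of primes in $(K,2K]$ not dividing $n$, so that $|\mathcal P|\ge K/\log n$. Let $\|t\|$ be the distance from $t/n$ to the nearest integer. Quotients of units are taken modulo $n$.

We use standard prime estimates, the divisor bound, and the fact that an interval of length $\lambda$ contains $\lambda\varphi(n)/n+O(2^{\omega(n)})$ units, where $2^{\omega(n)}=n^{o(1)}$ (see [10]).

**Step 1: levels of margins.** Suppose that $1\le e,h\le n-1$, $1\le\Delta\le n$ and $eh\equiv-\Delta\pmod n$. Then (1) defines integers $a,d>0$ and $b,c>-1$. So a table with these margins and this determinant exists.

Say that a row margin $e$, or a column margin $h$, *has level* $\lambda$ if every confirming table with that margin and with $\Delta\ge\lambda$ is high. We claim:
$$\text{if $T$ is high, then $h$ has level $\Delta/\|e\|$ and $e$ has level $\Delta/\|h\|$.} \tag{5}$$
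If $h'=h$ and $\Delta'\ge\Delta/\|e\|$, then $\Delta'/e'\ge\Delta/e$, so $T'\succeq_{\rm B}T$ by (2). If $e'=e$ and $\Delta'\ge\Delta/\|h\|$, then both $\Delta'/h'\ge\Delta/h$ and $\Delta'/\bar h'\ge\Delta/\bar h$. So $T'$ dominates $T$ in each of L, SL and CL. This proves (5).

**Step 2: a starting margin.** Choose a unit $t_0$ such that $D=2t_0-n$ lies in $[14,K/2]$. The table
$$T_0=(t_0-1,\ 1,\ n-t_0-1,\ 1)$$
has determinant $D$, with $z=1/2$ and $2x-1=D/(n-2)$.

Put $q=\lfloor n/4\rfloor$, $e'=n-2q$ and $a'=\lfloor xe'\rfloor$. The table $(a',q,e'-a',q)$ has determinant
$$q(2a'-e')\ge q(D/2-2)\ge n,$$
so it is high by (4). It is dominated by $T_0$ in SB, so $T_0$ is high.

A table with $h=t_0$ and $\Delta\ge2D$ dominates $T_0$ in B. Hence the column margin $t_0$ has level $K$.

Clearly $\|t_0\|\ge1/4$. If $r$ is the residue of $1/t_0$ of least absolute value, then $rD\equiv2\pmod n$ and $rD\ne2$. Thus $|r|D\ge n-2$, and $\|1/t_0\|\ge1/K$.

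**Step 3: multiplication by primes.** Uniformly for units $t$:

(a) $\|pt\|\ge\|t\|/(4K)$ for all but at most one $p\in\mathcal P$;

(b) $\|tp'/p\|\ge\rho$ for all but $o(|\mathcal P|^2)$ pairs $(p,p')\in\mathcal P^2$.

For (a), two distinct primes of $\mathcal P$ satisfy $\alpha p+\beta p'=1$ with $|\alpha|,|\beta|\le2K$. Hence $\|t\|\le2K(\|pt\|+\|p't\|)$.

For (b), call $p$ exceptional if $\|qt/p\|<K^{-1/2}$ for some integer $1\le q\le K^{1/4}$. Such a prime divides an integer $qt+in$ of absolute value below $2nK^{1/2}$. There are $O(K^{3/4})$ of these integers. Each is non-zero and has $O(1)$ prime factors above $K$. So only $O(K^{3/4})$ primes are exceptional.

For any other $p$, put $s=t/p$. By the Erdős–Turán discrepancy inequality, the number of integers $m\in(K,2K]$ with $\|ms\|<\rho$ is
$$O\Big(\rho K+K^{3/4}+\sum_{q\le K^{1/4}}\frac1{q\|qs\|}\Big)=O(\rho K+K^{3/4})=o(|\mathcal P|).$$
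This proves (b).

**Step 4: bounded generation.** Let $\ell$ be the least prime not dividing $n$, so $\ell=O(\log n)$. Let $X$ be the least power of $\ell$ that is at least $\max(\gamma(n),2K)$. Let $A$ be the set of units in $[X,\ell X]$, and let $Q$ be the set of residues $\theta'/\theta$ with $\theta,\theta'\in A$.

We claim that every unit is a product of $k$ elements of $Q$, where $k$ depends only on $j$.

The set $Q$ is closed under inversion and contains $1$ and $\ell$. A positive unit $m\le X$ can be written as
$$m=\ell^i\,\theta/X,\qquad i=\lfloor\log_\ell m\rfloor,\quad \theta=mX/\ell^i\in A. \tag{6}$$
Since $X\ge\gamma(n)$, the set $Q$ generates the group.

As in Vinogradov's treatment of nonresidues, we now count integers with only small factors. Consider the products $q$ of $j$ distinct primes that do not divide $n$ and lie between $n^{(1-1/j)/j}$ and $n^{(1-1/(2j))/j}$. By Mertens' theorem, $\sum1/q$ is bounded below by a positive constant.

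For each $q$, the interval $(n/(2q),n/q)$ contains $(1+o(1))\varphi(n)/(2q)$ units $m$, all below $2K$. An integer below $n$ has $O(1)$ representations as $qm$. So a positive proportion of the units are represented by integers in $(n/2,n)$ that are products of $j+1$ factors not exceeding $X$.

By (6), each such integer lies in $\ell^IQ^{j+1}$ for some $I$ with $\log_\ell n-j-2<I\le\log_\ell n$. Therefore $|Q^{j+1}|\ge\sigma\varphi(n)$ for a constant $\sigma>0$.

The Cayley graph generated by $Q^{j+1}$ is connected. Along a shortest path, the closed neighbourhoods of every third vertex are disjoint. Its diameter is thus at most $3/\sigma$, and the claim follows.

**Step 5: a chain to every unit.** Put $N=2j+2k$. Let $Y_1$ and $Y_2$ be the least powers of $\ell$ that are at least $\ell/\rho$ and $4K^2$, respectively. Define
$$M_1=1,\qquad M_2=Y_1,\qquad M_i=Y_2Y_1^i\ \ (3\le i\le j+2k),\qquad M_i=XY_2Y_1^i\ \ (j+2k<i\le N).$$
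We shall take $\Delta_i=M_i\theta_i$, with $\theta_i\in A$ for $j<i\le j+2k$ and $\theta_i\in\mathcal P$ otherwise. For every such choice,
$$\Delta_{i+1}\ge\Delta_i/\rho,\qquad \Delta_3\ge4K^2\Delta_2,\qquad \Delta_N\le2KM_N\le\gamma(n)K^4n^{o(1)}<n. \tag{7}$$
The last inequality uses (3) and $j\ge10$.

Starting from $t_0$, define units by $t_{i-1}t_i\equiv-\Delta_i\pmod n$. We claim that, for every unit $t$, the $\theta_i$ can be chosen so that $t_N=t$ and
$$\|t_1\|\ge\frac1{4K^2},\qquad \|t_i\|\ge\rho\ \ (2\le i\le N-2),\qquad \|t_{N-1}\|\ge\frac{\|M_N/t\|}{4K}. \tag{8}$$

*The first $j$ steps.* Choose $\theta_1,\dots,\theta_j$ independently and uniformly from $\mathcal P$. By (a) and Step 2, the condition on $t_1$ holds with probability $1-o(1)$. For $2\le i\le j$,
$$t_i=(t_{i-2}M_i/M_{i-1})\,\theta_i/\theta_{i-1},$$
and the first factor is independent of $\theta_{i-1},\theta_i$. By (b), the conditions on $t_2,\dots,t_j$ also hold with probability $1-o(1)$. With the same probability, the primes are distinct.

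The endpoint $t_j$ is a fixed unit times $(\theta_2\theta_4\cdots\theta_j)/(\theta_1\theta_3\cdots\theta_{j-1})$. If two choices give the same endpoint, cross-multiplication gives congruent positive integers not exceeding $(2K)^j=n$, which must be equal. So an endpoint arises from at most $j!$ choices of distinct primes. The set $F_1$ of endpoints of admissible choices therefore has size at least a constant times $n/(\log n)^j$.

*The last $j$ steps.* Run the same argument backwards from $t_N=t$, using $t_{N-1}=-M_N\theta_N/t$. This gives a set $F_2$, with the same lower bound on its size, of values of $t_{N-j}$ for which (8) can be met at all indices from $N-j$ onwards.

*The middle steps.* By averaging, there is a unit $r$ with
$$|F_1\cap r^{-1}F_2|\ge\frac{|F_1||F_2|}{\varphi(n)},$$
which is at least a constant times $n/(\log n)^{2j}$. By Step 4, we can fix $\theta_{j+1},\dots,\theta_{j+2k}\in A$ so that $t_{j+2k}=rt_j$ identically.

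Each intermediate $t_i$ is then an injective function of $t_j$. So the conditions $\|t_i\|\ge\rho$ exclude at most $2k(2\rho n+1)=o(n/(\log n)^{2j})$ values of $t_j$. Some element of $F_1\cap r^{-1}F_2$ remains. This proves the claim.

**Step 6: counting.** Represent the $t_i$ in $[1,n-1]$. Regard them as column margins for even $i$ and as row margins for odd $i$. By Step 1, there is a table with margins $t_{i-1},t_i$ and determinant $\Delta_i$.

The first of these tables is high, since $t_0$ has level $K\le\Delta_1$. By (5), (7) and (8), it follows inductively that $t_i$ has level $\Delta_{i+1}$ for all $i<N$. In particular, the row margin $t_{N-1}$ has level $\Delta_N$.

Let $s<n$ divide $n$, and suppose that $h\equiv st\pmod n$ with $18\le h\le n-1$. If $s\Delta_N\le n$, the table with margins $t_{N-1},h$ and determinant $s\Delta_N$ exists and is high. By (5) and (8), $h$ then has level
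$$\frac{s\Lambda}{\|M_N/t\|},\qquad\text{where }\Lambda=8K^2M_N\le\gamma(n)K^5n^{o(1)}. \tag{9}$$
If $s\Delta_N>n$, this number exceeds $n$, and the same conclusion follows from (4).

For a given $h$, put $s=\gcd(h,n)$. The determinant is a multiple of $s$, and each value of it allows at most $s$ values of $e$. So a column margin of level $\lambda$ belongs to at most $\lambda$ low tables.

Moreover, $h\equiv st$ for $\varphi(n)/\varphi(n/s)\ge\varphi(s)$ units $t$. Averaging (9) over these units, the number of low tables with $h\ge18$ is at most
$$\Lambda\sum_{s\mid n}\frac{s}{\varphi(s)}\sum_{t\text{ unit}}\frac1{\|M_N/t\|}\ \le\ \gamma(n)\,n^{1+5/j+o(1)}.$$
Here the inner sum is $O(n\log n)$, because $t\mapsto M_N/t$ permutes the units. There are only $O(n)$ tables with $h<18$. Since $j$ is arbitrarily large, the theorem follows. ∎

### A.6. Proof of Theorem 4

By Lemma 1, we may take $S=\{\mathrm{B,SB,L}\}$, so $S^*=\{\mathrm{B,SB,CL}\}$. By Lemma 2, $G_S^+(n)$ is at most one plus the number of low tables for $S$. Also, $G^+_{S^*}(n)$ lies between $|V|$ and $|V|+2$ plus the number of low tables for $S^*$. Finally,
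$$|V|=\sum_{1\le\bar e\le n/2}\lceil\bar e/2\rceil=\frac{n^2}{16}+O(n).$$
Theorem 3 and (3) complete the proof. ∎

### A.7. Proof of Theorem 5

By Lemma 1, we may assume $\{\mathrm{B,SB,SL}\}\subseteq S\subseteq\{\mathrm{B,SB,L,SL}\}$. The upper bound follows from Lemma 2 and Theorem 3.

For the lower bounds, put $S_1=\{\mathrm{B,SB,L,SL}\}$ and $S_2=\{\mathrm{B,SB,CL,SL}\}$. Then
$$G_S(n)\ge G^+_{S_1}(n)+G^+_{S_2}(n).$$

We use one observation. Suppose that $0<\Delta\le\min(e,\bar e,h,\bar h)$. By (2), $[z,x]\subseteq[y-1/n,y+1/n]$, and $y$ and $y'$ are multiples of $1/n$ with $z'<y'<x'$. So a dominance step from $T$ in B or SB preserves $h$. In the same way, a step in L, SL or CL preserves $e$.

**The bound $\varphi(n)/2$.** For each unit $e$ with $n/2<e<n$, take the table with this margin and $\Delta=1$. Its margin $h$ is a unit, so $h\ne n/2$. Let it dominate $T'$. By the observation and (2):

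- in B, $\Delta'\le e'/e<2$;
- in SB, $\Delta'\le\min(e'/e,\bar e'/\bar e)\le1$, and similarly in SL;
- in L, $\Delta'\le h'/h<2$, provided that $h>n/2$;
- in CL, $\Delta'\le\bar h'/\bar h<2$, provided that $h<n/2$.

In each case $\Delta'=1$. The preserved margin and the congruence $e'h'\equiv-1$ then give $T'=T$. So each of these $\varphi(n)/2$ tables is a class by itself for $S_1$ or for $S_2$.

**The bound for prime $n$.** Put $\kappa=\gamma(n)-1$. By the previous bound, we may assume $\kappa\ge100$. The integers $1,\dots,\kappa$ generate a proper subgroup $\Gamma$ of the units. We use the measure $Z$ of [3], which on confirming tables equals
$$Z=\frac{\Delta}{e\bar h}=\frac{x-y}{1-y}=\frac{v-w}{v}.$$
Let $W$ be the set of confirming tables with $Z\le\kappa/n^2$ and $h\notin\Gamma$.

For $T\in W$ we have $\Delta<\min(\kappa,e,\bar h)$, so $\Delta\in\Gamma$. Since $\Delta\equiv\bar eh$, also $\bar e\notin\Gamma$. Thus $h,\bar e>\kappa>\Delta$, and the observation applies.

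A step from $T$ in B or SB preserves $h$ and does not increase $x$. So it does not increase $Z$, and it stays in $W$.

A step in CL or SL preserves $e$ and does not decrease $w$. So it does not increase $Z$ either. Then $\Delta'<\kappa$, and $\bar eh'\equiv\Delta'\in\Gamma$ gives $h'\notin\Gamma$. This step also stays in $W$.

Hence tables of $W$ with different values of $Z$ are inequivalent for $S_2$. It remains to count these values.

Fix a positive integer $\Delta\le\kappa/100$. Each of the at least $(n-1)/2$ margins $h\notin\Gamma$ determines a table with this determinant, and the map $h\mapsto e$ is injective. The table lies in $W$ if $e,\bar h\ge n/10$, which fails for at most $n/5$ values of $h$. So $|W|$ is at least a constant times $\kappa n$.

On $W$ we have $c\ge1$ and $e\bar h=\Delta+cn$. Thus $Z$ determines the ratio $c/\Delta$. By the divisor bound, each pair $(\Delta,c)$ belongs to at most $n^{o(1)}$ tables.

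Fix $\varepsilon>0$. Only $O(\kappa n^{1-\varepsilon})$ pairs in $[1,\kappa]\times[1,n]$ have greatest common divisor above $n^\varepsilon$, and they account for $o(|W|)$ tables. Among the other tables, each value of $Z$ occurs at most $n^{\varepsilon+o(1)}$ times. Therefore
$$G^+_{S_2}(n)\ge\kappa\, n^{1-\varepsilon-o(1)}.$$
Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### A.8. Proof of Corollary 1

If the perspectives include an opposite pair, both parts follow from Theorem 1; for part 2, first multiply any two tables by integers so that their totals agree. Otherwise, by symmetry, the confirming and the disconfirming tables are each covered by one of the cases of Lemma 2.

For part 1, the low tables, the tables with $c=0$ and the tables in $V$ number $O(n^2)$ in all. The other confirming tables share one value. The same holds for disconfirming tables.

For part 2, take two confirming tables and multiply them by large integers so that their totals agree. Their probabilities, and hence their values, are unchanged. The determinants grow quadratically and the total grows linearly, so both tables become high by (4). A table with $c\ge1$ now has $c\ge2$, and so lies outside $V$. By Lemma 2, there is at most one positive value for $c=0$ and at most one for $c\ge1$. Likewise there are at most two negative values. Together with zero, this gives at most five. ∎
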